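# Distribution-Free and Asymptotically Efficient Confidence Limits for the Time-Dependent AUC under Interval Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Several estimators of the area under the time-dependent ROC curve (AUC) are available for interval censored outcomes. We determine how accurate a confidence statement about this area can be. We construct confidence limits with guaranteed coverage for every sample size and every joint distribution, provided that the assessment schedules are fully recorded and independent of the event times and covariates.

When the true distribution has a positive Hölder density, these limits are asymptotically as accurate, constant included, as the best valid limits tailored to that distribution. We prove this for two classes of schedules. In the first, each patient's assessments are separated, and enough patients are assessed near every possible assessment time and on both sides of the time of interest. In the second, each patient has two random assessment times with a regular joint density. For the second class the optimal accuracy is explicit. Its order is $n^{-1/3}$, or $(n\log n)^{-1/3}$ when the density is positive on the diagonal, and one two-sided confidence set asymptotically attains the smallest possible expected length.

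## 1 Introduction

The area under the receiver operating characteristic (ROC) curve is the usual summary of how well a marker separates two groups. For a survival outcome, the groups are the patients who have and have not had the event by a time $t$ (Heagerty et al., 2000). In practice a marker is judged by a confidence limit: it is declared useful when the lower limit for its AUC exceeds $1/2$ or some higher standard.

In cancer trials, progression is detected at periodic assessments, so a patient's status at time $t$ is often unknown. Li and Ma (2011) estimate the AUC from the patients whose status is known. Jacqmin-Gadda et al. (2016) rely on an illness-death model. Wu et al. (2018), whose work is our starting point, use a spline sieve likelihood and prove consistency. Their bootstrap intervals are supported by simulation, with reported coverage as low as $0.816$ at $n=100$ for a nominal $0.95$. Later proposals include Díaz-Coto et al. (2020) and Beyene and El Ghouch (2022). We know of no result that identifies the best accuracy a confidence limit for this AUC can have.

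More is known about the marginal distribution function $F(t)$. The rate of estimation is $n^{-1/3}$ when assessments are separated (Groeneboom, 1996), and $(n\log n)^{-1/3}$ when their density is positive on the diagonal (Birgé, 1999; Groeneboom and Ketelaars, 2011). Van der Vaart and van der Laan (2006) incorporate covariates for current status data. Banerjee and Wellner (2001) and Sen and Banerjee (2007) give asymptotic intervals, and Kim et al. (2021) give finite-sample intervals for current status data. To our knowledge, a sharp optimal constant for confidence limits has not been obtained in these nonregular cases, even for $F(t)$.

We build on the duality between affine procedures and moduli of continuity (Donoho, 1994; Juditsky and Nemirovski, 2009). Polyanskiy and Wu (2019) develop its $\chi^2$ form and apply it to interval censoring, up to constant factors. In Gaussian regression, Cai et al. (2013) construct intervals within a constant factor of the best at each monotone function. Armstrong and Kolesár (2018) find exactly optimal procedures directed at a prespecified function or class. We use their excess length criterion and the expected length criterion of Pratt (1961).

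In this paper we obtain three results. All assume that the schedules are fully recorded and independent of the event times and covariates.

1. The proposed limits cover the AUC for every sample size, distribution and schedule (Theorem 1).
2. At every distribution with a positive Hölder density (condition C1), they asymptotically minimize a chosen quantile of the excess length, the median or higher, among all valid limits (Theorem 2). This holds for separated schedules with enough assessments (C2–C3), whether discrete, continuous or changing with $n$. It also holds for independent pairs of assessment times with a regular density, including the unseparated case (C4).
3. Under C1 and C4 the optimal accuracy is explicit, and one confidence set asymptotically minimizes the expected length at all such distributions simultaneously (Theorem 3).

The approach is as follows. We look for functions of the observed data whose sum lies *pointwise below* the linearized AUC. This makes the bias one-signed under every distribution, which gives coverage. It also makes both the bias and the second moment integrals of nonnegative functions. A pilot density that is merely consistent in ratio therefore predicts both to relative error $o(1)$, whatever the schedule and the rate of convergence. Optimizing against the pilot then loses nothing to first order.

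Section 2 describes the method, Section 3 the efficiency bound, and Section 4 the limitations. The formal statements and their proofs follow.

## 2 Methods

### 2.1 Confidence Limits for the AUC

Let $T\in(0,\infty]$ be the event time. Let $X\in[0,1]^k$, $k\ge1$, be a covariate vector whose first coordinate is the marker $M$. Fix $t>0$ and put $D=1(T\le t)$. Let $\mathcal Q$ be the set of all laws of $(T,X)$ with $0<ED<1$. For two independent draws from $Q\in\mathcal Q$, the AUC at time $t$ is
$$A(Q)=\Pr(M>M'\mid D=1,D'=0)+\tfrac12\Pr(M=M'\mid D=1,D'=0).$$

The pairs $(T_i,X_i)$, $i\le n$, are independent and identically distributed. Patient $i$ has a finite nonempty set of assessment times, which cuts $(0,\infty]$ into intervals $(u,v]$ called *cells*. The observation $Y_i$ consists of $X_i$ and the cell containing $T_i$. We condition on the schedules. With two times $U_i<V_i$ this is the setting of Wu et al. (2018).

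Fix $0<\alpha<1/2$ and $n\ge3$, and write $z_p=\Phi^{-1}(p)$. A lower limit or a confidence set is *valid* if it covers $A(Q)$ with probability at least $1-\alpha$ under every $Q\in\mathcal Q$.

For the true law $P$, define
$$h(m)=\tfrac12E\,\mathrm{sgn}(m-M),\qquad \kappa(m)=\tfrac12E\{D\,\mathrm{sgn}(M-m)\},$$
and put $\theta=E\kappa(M)$, $\pi=ED$, $p=\pi(1-\pi)$ and $b=\theta/p$. Antisymmetry of the sign gives $A(P)=\frac12+b$. The linear approximation to $A(Q)$ at $P$ is $\int g\,dQ$, where
$$g=\tfrac12+b+p^{-1}\{Dh(M)+\kappa(M)-2\theta-b(1-2\pi)(D-\pi)\}.\tag{1}$$
The coefficient of $D$ in $g$ is $w(X)=\{h(M)-b(1-2\pi)\}/p$.

Let $\eta=1/\log n$. Assign each patient independently to one of three pilot groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$, with probability $\eta/3$ each, and otherwise to the main group $\mathcal G_0$. As described in Section 2.2, the pilot groups supply an estimate $\tilde g$ of $g$, a bound $R$ on the linearization error, a histogram $\tilde P$, and a point estimate $\check A$.

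Let $\varphi(T,x)$ be bounded and let $P'$ be a law. Consider constants $\psi_0$ and $\sigma\ge0$ and functions $\psi_i(T,x)$, $i\in\mathcal G_0$, where $\psi_i$ is constant in $T$ on each cell of patient $i$. With sums over $\mathcal G_0$, we require
$$\psi_0+\sum_i\psi_i\le\varphi\ \text{ everywhere},\qquad \sum_i\int\psi_i^2\,dP'\le\sigma^2,\qquad |\psi_i|\le\eta\sigma\ \ (i\in\mathcal G_0).\tag{2}$$
Subject to (2), define for $z>0$
$$\Delta_{P'}(\varphi,z)=\inf\Big\{\int\Big(\varphi-\psi_0-\sum_i\psi_i\Big)dP'+z\sigma\Big\}.\tag{3}$$
We call the integral in (3) the *bias* under $P'$.

Put $\tilde\Delta^-(z)=\Delta_{\tilde P}(\tilde g,z)$ and take a minimizer. The lower limit is
$$L^-(z)=\psi_0+\sum_i\psi_i(Y_i)-q\max\Big\{\sigma,\ \sigma^{-1}\sum_i\psi_i(Y_i)^2\Big\}-R,\tag{4}$$
where the maximum is read as $0$ if $\sigma=0$. With $\alpha_n=\alpha-7/n^2$, the critical value is $q=\min(q_1,q_2)$, where
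$$q_1=\min_{0<\lambda\le1/(2\eta)}\Big\{\lambda+\frac{\log(1/\alpha_n)}{\lambda}\Big\},\qquad q_2=\frac{z_{1-\alpha_n+3\eta^{1/2}}+\eta^{1/4}}{1-\eta^{1/4}},\tag{5}$$
and $q_2=\infty$ unless $3\eta^{1/2}<\alpha_n$. Thus $q\le z_{1-\alpha}+o(1)$. The upper limit $L^+(z)$ is minus the lower limit computed from $-\tilde g$, and $\tilde\Delta^+(z)=\Delta_{\tilde P}(-\tilde g,z)$.

For a two-sided set, we tune $z$ to each candidate value $a\in[0,1]$. Let $z^\pm(a)$ be the largest $z\in\{j/n:1\le j\le n^2\}$ with $\tilde\Delta^\pm(z)\le(1-\eta)|a-\check A|$, or $1/n$ if there is none. Put
$$\mathcal C_n=\{a\le\check A: L^-(z^-(a))\le a\}\ \cup\ \{a>\check A: a\le L^+(z^+(a))\}.$$

### 2.2 Computing the Limits

Let $N=\min(\lceil n^{0.6}\rceil,|\mathcal G_1|,|\mathcal G_2|)$. Ties among patients are broken by index.

*The linearization.* Let $u_i^-$ be patient $i$'s last assessment at or before $t$, or $0$ if there is none. Let $u_i^+$ be the first at or after $t$, or $\infty$ if there is none. Let $\mathcal L$ contain the $N$ members of $\mathcal G_1$ with the largest $u_i^-$, and $\mathcal R$ the $N$ members with the smallest $u_i^+$. Put
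$$\tilde\pi=\frac1N\sum_{\mathcal L}1(T_i\le u_i^-),\qquad \pi^+=\frac1N\sum_{\mathcal R}1(T_i\le u_i^+),$$
$$\tilde\kappa(m)=\frac1{2N}\sum_{\mathcal L}1(T_i\le u_i^-)\,\mathrm{sgn}(M_i-m).$$
Let $\tilde H$ be the empirical law of the markers in $\mathcal G_2$. Put $\tilde h(m)=\frac12\int\mathrm{sgn}(m-m')\,d\tilde H(m')$, $\tilde\theta=\int\tilde\kappa\,d\tilde H$, $\tilde p=\tilde\pi(1-\tilde\pi)$ and $\tilde b=\tilde\theta/\tilde p$. Substitution in (1) gives $\tilde g$. Finally, let
$$\rho=|\pi^+-\tilde\pi|+3(\log n/N)^{1/2},\qquad R=3\rho^2/\tilde p^2.$$
If $N=0$, $\tilde p=0$ or $\alpha_n\le0$, we report the limits $0$ and $1$ and the set $[0,1]$.

*The histogram.* Let $\mathcal S\subset(0,\infty)$ be a finite union of compact intervals, possibly single points, that contains $t$ and all assessment times. Let $G=\lceil n^{1/(10k+10)}\rceil$. Cut $[0,1]^k$ into $G^k$ equal cubes, and each nondegenerate component of $\mathcal S$ into $G$ equal pieces. The end points of the pieces and the isolated points of $\mathcal S$ divide $(0,\infty]$ into half-open pieces and half-open *gaps*.

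For each dividing point $u$ and cube $O$, take the $N$ members of $\mathcal G_1$ with an assessment $u_i$ nearest to $u$. Estimate $P(T\le u,X\in O)$ by the proportion of them with $T_i\le u_i$ and $X_i\in O$. For $u=\infty$, use the proportion of $\mathcal G_1$ with $X_i\in O$. Take differences in $u$, raise any difference below $1/n$ to $1/n$, and normalize. The law $\tilde P$ spreads each mass uniformly over its rectangle, except that on a gap $T$ is placed at the right end point.

*The point estimate.* Let $s_n=n^{-1/3}\log^6n$, and consider the windows $[t-2s_n,t-s_n]$ and $[t+s_n,t+2s_n]$. For window $j$, take the members of $\mathcal G_3$ with an assessment in it, and let $u_i$ be the first such assessment. Let $\bar u_j$ be the average of these times. Let $\bar g_j$ be the average of $\tilde g$ evaluated at $X_i$ and $D=1(T_i\le u_i)$. Then $\check A$ is the value at $t$ of the line through the two points $(\bar u_j,\bar g_j)$, or $1/2$ if a window is empty.

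*The optimization.* The function $\tilde g$ is a step function of $x$. Refine its steps by the cubes. On each resulting set, replace $\psi_i(T,\cdot)$ by its average, or by its value at one fixed point if the set has volume zero. This preserves (2) and the objective under $\tilde P$. Hence $\tilde\Delta^\pm(z)$ is the value of a finite second-order cone program. The program is feasible and has compact sublevel sets. We use its minimizer of least Euclidean norm.

## 3 The Efficiency Bound for Some Monitoring Schemes

Let $\chi_i^2(Q)$ be the $\chi^2$ divergence of the law of $Y_i$ under $Q$ from its law under $P$. Define
$$\omega_n(z)=\sup\Big\{\int g\,d(P-Q):\ \sum_{i=1}^n\chi_i^2(Q)\le z^2\Big\}.\tag{6}$$
Under the conditions of Theorem 2, $\omega_n(z_{1-\alpha}+z_\beta)$ is asymptotically the smallest distance from the true AUC that a valid lower limit can reach with probability $\beta$. The theorem covers, for example:

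- assessments on fixed dates, one of which is $t$;
- finitely many dates perturbed by uniform noise within disjoint windows, with $t$ inside a window;
- a single assessment drawn uniformly from a regular grid of mesh at most $n^{-1/3}$ on an interval around $t$.

Now let the pairs $(U_i,V_i)$ have a density $\gamma$. Write $F(u|x)$ and $f(u|x)$ for the conditional distribution function and density of $T$. In the separated case C4(a), put
$$\begin{aligned}J_n(x)={}&\int_{v>t}\gamma(t,v)\Big\{\frac1{F(t|x)}+\frac1{F(v|x)-F(t|x)}\Big\}dv\\&+\int_{u<t}\gamma(u,t)\Big\{\frac1{F(t|x)-F(u|x)}+\frac1{1-F(t|x)}\Big\}du.\end{aligned}\tag{7}$$
In the unseparated case C4(b), where $\gamma$ tends to $\gamma_0>0$ at $(t,t)$, put
$$J_n(x)=\frac{2\gamma_0\log n}{3f(t|x)}.\tag{8}$$
In both cases we show that $\omega_n(z)\sim z^{2/3}\bar\omega_n$, where
$$\bar\omega_n=\Big(\frac{3B_n^2}{n}\Big)^{1/3},\qquad B_n=E\Big[|w(X)|^{3/2}\Big\{\frac{f(t|X)}{J_n(X)}\Big\}^{1/2}\Big].\tag{9}$$

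In the separated case $B_n=B$ does not depend on $n$. Bringing the lower limit within a small distance $\epsilon$ of the AUC with probability $\beta$ then takes about $3(z_{1-\alpha}+z_\beta)^2B^2/\epsilon^3$ patients. If $T$ is independent of $X$, then $E|h(M)|^{3/2}=50^{-1/2}$ and (9) reduces to $\bar\omega_n=p^{-1}\{3f(t)/(50nJ_n)\}^{1/3}$.

## 4 Concluding Remarks

For the schedules considered, the best accuracy compatible with distribution-free coverage can be attained without knowing the distribution. Several qualifications apply.

The optimality is asymptotic and holds at each fixed $P$ satisfying C1. The comparison is with procedures valid over all of $\mathcal Q$. A procedure whose coverage relies on smoothness can be shorter.

The quantities $R$ and $q$ were chosen for simple proofs. They are conservative at the sample sizes of clinical trials, and $q$ approaches its limit very slowly. We report no numerical study.

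The set $\mathcal C_n$ is a finite union of intervals and need not be connected. The two one-sided limits at level $\alpha/2$ give a valid interval, but we do not claim that its expected length is optimal.

Schedules that depend on the marker, or that go unrecorded after the event, are not covered.

## Finite-Sample and Asymptotic Properties

Asymptotic statements are conditional on the group assignments and the schedules. They hold for almost every realization of the assignments and, under C4, of the schedules. Fix $0<\tau_1<\tau_2<\infty$.

### Regularity Conditions

**C1.** $X$ has a positive density on $[0,1]^k$. For all $x$, $F(\tau_1|x)>0$, $F(\tau_2|x)<1$, and $F(u|x)$ has a positive derivative $f(u|x)$ for $u\in[\tau_1,\tau_2]$. The density of $X$, $F(\tau_1|\cdot)$ and $f$ are Hölder continuous with some exponent $\vartheta\in(0,1]$, which need not be known.

**C2.** The set $\mathcal S\subset[\tau_1,\tau_2]$ does not depend on $n$. For large $n$ and every $u\in\mathcal S$, at least $n^{0.65}$ patients have an assessment within $n^{-0.3}$ of $u$. The same count holds for each of $[t-n^{-0.3},t]$ and $[t,t+n^{-0.3}]$.

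**C3.** Any two assessments of the same patient are at least $\tau_0$ apart, for a fixed $\tau_0>0$.

**C4.** The schedules are an independent sequence of pairs $U_i<V_i$ with a bounded density $\gamma$. The fixed set $\mathcal S\subset[\tau_1,\tau_2]$ has no isolated points and has $t$ in its interior. The sum of the two marginal densities is bounded away from zero on $\mathcal S$ and vanishes elsewhere. In addition, one of the following holds.

- (a) $V-U\ge\tau_0>0$, and $u\mapsto\gamma(u,\cdot)$ and $u\mapsto\gamma(\cdot,u)$ are continuous in $L_1$ at $u=t$.
- (b) $\gamma(u,v)\to\gamma_0>0$ as $(u,v)\to(t,t)$ with $u<v$.

Let $\|Q-P\|$ be the total variation distance between the laws of $(D,X)$. Call a sequence $Q_n$ *$z$-close* if the law of each $Y_i$ under $Q_n$ has a density $1+e_i$ relative to its law under $P$, with
$$\limsup_n\sum_{i=1}^nEe_i^2\le z^2,\qquad \sum_{i=1}^nE\{e_i^2\,1(|e_i|>\epsilon)\}\to0\quad\text{for all }\epsilon>0.$$

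The theorems rest on three lemmas.

**Lemma 1.**

(a) *Under every $Q\in\mathcal Q$, the event that $N>0$, $\tilde p>0$ and $|\int\tilde g\,dQ-A(Q)|>R$ has probability at most $7/n^2$.*

(b) *Under C1 and either C2 or C4, there is an event $\Omega_n$, determined by the pilot data and of probability $1-O(n^{-2})$, on which the following hold uniformly. We have $|\int\tilde g\,dP-A(P)|\le R=O(n^{-0.6}\log n)$ and $\|\tilde g-g\|_\infty=o(1)$. With $\epsilon_n=n^{-c}$ for some $c>0$, every $\varphi\ge0$ that is constant in $T$ on each gap satisfies*
$$(1+\epsilon_n)^{-1}\int\varphi\,d\tilde P\le\int\varphi\,dP\le(1+\epsilon_n)\int\varphi\,d\tilde P.\tag{10}$$
*Under C4 we also have $\check A-A(P)=O(n^{-1/3}\log^{-2}n)$ on $\Omega_n$.*

**Lemma 2.** *If $\alpha_n>0$ and the $\xi_i$ are independent with $|\xi_i|\le\eta$, then*
$$\Pr\Big\{\sum(\xi_i-E\xi_i)>q\max\Big(1,\sum\xi_i^2\Big)\Big\}\le\alpha_n.$$

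**Lemma 3.** *Suppose that C1 holds, together with either C2–C3 or C4. Fix $z>0$. For large $n$ and constants $c,C>0$:*

(a) *$\Delta_P(g,z)\sim\omega_n(z)\ge cn^{-1/2}$.*

(b) *$\Delta_P(\varphi,z)\le C\|\varphi\|_\infty\,\omega_n(z)$ for every bounded function $\varphi$ of $(D,X)$.*

(c) *There is a $z$-close sequence with $\int g\,d(P-Q_n)\sim\omega_n(z)$ and $\|Q_n-P\|^2=o(\omega_n(z))$.*

(d) *Under C4, $\omega_n(z)\sim z^{2/3}\bar\omega_n$. The sequence in (c) can be chosen independently of the schedules, with $\|Q_n-P\|=O(\bar\omega_n)$ and $\sum Ee_i^2\to z^2$.*

**Theorem 1.** *For every $n\ge3$, every collection of schedules and every $z>0$, the limits $L^-(z)$ and $L^+(z)$ and the set $\mathcal C_n$ are each valid.*

**Theorem 2.** *Suppose that C1 holds, together with either C2–C3 or C4. Let $1/2\le\beta<1$, $z=z_{1-\alpha}+z_\beta$ and $0<\epsilon<1$.*

(i) *Every sequence of valid lower limits $L_n$, even one chosen with knowledge of $P$, satisfies*
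$$\limsup_nP\{A(P)-L_n\le(1-\epsilon)\omega_n(z)\}<\beta.$$

(ii) *The proposed limit satisfies*
$$\liminf_nP\{A(P)-L^-(z)\le(1+\epsilon)\omega_n(z)\}>\beta.$$

(iii) *Under C4, $\omega_n(z)\sim(3z^2B_n^2/n)^{1/3}$.*

*The corresponding statements hold for upper limits, with $-g$ in place of $g$ in (6).*

**Theorem 3.** *Suppose that C1 and C4 hold. For every $y\ne0$,*
$$P\{A(P)+y\bar\omega_n\in\mathcal C_n\}\to\Phi(z_{1-\alpha}-|y|^{3/2}),$$
*and the Lebesgue measure of $\mathcal C_n$ satisfies*
$$\frac{E|\mathcal C_n|}{\bar\omega_n}\to2\int_0^\infty\Phi(z_{1-\alpha}-y^{3/2})\,dy.$$
*For any sequence of valid measurable confidence sets, the lower limits of the two left sides are at least these values. These lower bounds also hold, unconditionally, for procedures that know $\gamma$ and are valid only on average over the schedules.*

**Corollary.** *For the target $Q(T\le t)$, take $\tilde g=g=D$, $w=1$ and $R=0$. Then Theorem 1 holds, and so do Theorems 2 and 3 under C1 and C4. In case C4(b),*
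$$\bar\omega_n=\Big\{\frac{9f(t)^2}{2\gamma_0\,n\log n}\Big\}^{1/3},\qquad f(t)=Ef(t|X).$$

## Technical Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $x$. Statements about numbers of patients follow from Chernoff's bound, with failure probability $O(n^{-2})$. They therefore hold almost surely for large $n$. In particular, C4 implies C2 almost surely. We begin with four facts.

*Linearization.* Subscript by $Q$ the quantities of Section 2.1 computed under $Q\in\mathcal Q$, and let $H_Q$ be the law of $M$. We have $\int D\tilde h(M)\,dQ=\int\kappa_Q\,d\tilde H$ and $p_Q-\tilde p=(1-2\tilde\pi)(\pi_Q-\tilde\pi)-(\pi_Q-\tilde\pi)^2$. Hence
$$\begin{aligned}\tilde p\,(b_Q-\tilde b)&=\theta_Q-\tilde\theta-b_Q(p_Q-\tilde p),\\ \tilde p\Big\{\int\tilde g\,dQ-A(Q)\Big\}&=\int(\kappa_Q-\tilde\kappa)\,d(\tilde H-H_Q)\\&\quad+(b_Q-\tilde b)(1-2\tilde\pi)(\pi_Q-\tilde\pi)-b_Q(\pi_Q-\tilde\pi)^2.\end{aligned}\tag{11}$$
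The same identities hold with the quantities of $P$ in place of the estimates, so
$$\Big|\int g\,dQ-A(Q)\Big|\le C\|Q-P\|^2.\tag{12}$$

*Weak duality.* If $\psi_0+\sum\psi_i\le\varphi$, the Cauchy–Schwarz inequality gives, for every $Q$ with finite divergences,
$$\int\varphi\,d(P-Q)\le\int\Big(\varphi-\psi_0-\sum\psi_i\Big)dP+\Big\{\sum_{\mathcal G_0}\chi_i^2(Q)\Big\}^{1/2}\Big\{\sum_{\mathcal G_0}\mathrm{Var}_P\psi_i\Big\}^{1/2}.\tag{13}$$
In particular $\omega_n(z)\le\Delta_P(g,z)$.

*Mixing.* Replacing $Q$ by $P+s(Q-P)$, $0\le s\le1$, multiplies each of $e_i$, $\|Q-P\|$ and $\int g\,d(P-Q)$ by $s$.

*Testing.* If $Q_n$ is $z$-close and events $E_n$ have probability at most $\alpha$ under $Q_n$, then
$$\limsup_nP(E_n)\le\Phi(z-z_{1-\alpha}).\tag{14}$$
Indeed, pass to a subsequence on which $\sum Ee_i^2\to\zeta^2\le z^2$. By Lindeberg's theorem, the log likelihood ratio $\sum e_i-\frac12\sum e_i^2+o_P(1)$ converges to $N(-\zeta^2/2,\zeta^2)$. Le Cam's lemmas and the Neyman–Pearson lemma then give (14); see van der Vaart (1998, Chapters 6 and 15).

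### Proof of Theorem 1

The trivial limits always cover. Otherwise, condition on pilot data for which $|\int\tilde g\,dQ-A(Q)|\le R$. The main observations are independent, and (2) gives
$$\psi_0+\sum E_Q\psi_i(Y_i)\le\int\tilde g\,dQ\le A(Q)+R.$$
If $\sigma=0$, then $L^-(z)\le A(Q)$. If $\sigma>0$, Lemma 2 with $\xi_i=\psi_i(Y_i)/\sigma$ bounds the conditional probability of $L^-(z)>A(Q)$ by $\alpha_n$. Lemma 1(a) adds at most $7/n^2$. The upper limit is treated in the same way.

This argument allows both $z$ and the side to depend on the pilot data. Applied with the choices made at $a=A(Q)$, it proves that $\mathcal C_n$ is valid. $\square$

### Proof of Theorem 2

Write $\omega_n=\omega_n(z)$. Part (iii) is contained in Lemma 3(d).

(i) Take $Q_n$ from Lemma 3(c), and put $Q_n'=P+(1-\epsilon/2)(Q_n-P)\in\mathcal Q$. By (12), $A(Q_n')<A(P)-(1-\epsilon)\omega_n$ for large $n$. The event in (i) therefore implies $L_n>A(Q_n')$, and has probability at most $\alpha$ under $Q_n'$. By (14), its upper limit under $P$ is at most $\Phi(z_\beta-\epsilon z/2)<\beta$.

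(ii) Condition on an arbitrary sequence of pilot outcomes in $\Omega_n$. By (10), a solution of (2) for $\tilde g$ under either of $P$ and $\tilde P$ is a solution under the other once $\sigma$ is multiplied by $1+\epsilon_n$. Its bias grows by at most the same factor. Thus $\tilde\Delta^-(z)$ and $\Delta_P(\tilde g,z)$ agree within a factor $1+\epsilon_n$.

Adding solutions of (2) shows that $\Delta_P(\cdot,z)$ is subadditive. Lemma 3(b), applied to $\pm(\tilde g-g)$, and Lemma 3(a) now give
$$\tilde\Delta^-(z)\sim\omega_n(z)\quad\text{for each fixed }z>0.\tag{15}$$

For the minimizer in (4), put $\xi_i=\psi_i(Y_i)/\sigma$, or $0$ if $\sigma=0$. Let $Z=\sum(\xi_i-E\xi_i)$ and $W=\max(1,\sum\xi_i^2)$. By (10), $\sum E\xi_i^2\le1+\epsilon_n$, and the bias under $P$ is at most $(1+\epsilon_n)\tilde\Delta^-(z)-z\sigma$. Hence, for every $z>0$,
$$A(P)-L^-(z)\le(1+\epsilon_n)\tilde\Delta^-(z)+2R+\sigma(qW-z-Z).\tag{16}$$
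Since $\mathrm{Var}\sum\xi_i^2\le2\eta^2$, we have $W\to1$ in $L_2$. Along any subsequence on which $\mathrm{Var}\,Z\to\varsigma^2$, we have $\varsigma\le1$ and $Z\to N(0,\varsigma^2)$, because $|\xi_i|\le\eta\to0$.

Now $R=o(\omega_n)$ and $\sigma\le\tilde\Delta^-(z)/z\le2\omega_n/z$. On the event $Z\ge-z_\beta-\epsilon z/4$, the right side of (16) is therefore at most $\{1+\epsilon/2+o_P(1)\}\omega_n$. Because $z_\beta\ge0$ and $\varsigma\le1$, the probability of this event has lower limit at least $\Phi(z_\beta+\epsilon z/4)>\beta$. The pilot sequence was arbitrary and $P(\Omega_n)\to1$, so (ii) follows.

Replacing $M$ by $1-M$ replaces $A$ by $1-A$ and $g$ by $1-g$. This gives the statements for upper limits. $\square$

### Proof of Theorem 3

By symmetry it suffices to consider $a=A(P)-y\bar\omega_n$ with $y>0$.

*Lower bounds.* Take $z'>y^{3/2}$, and take $Q_n$ from Lemma 3(d) at level $z'$. By (12), $A(Q_n)<a$ for large $n$. By continuity, some mixture of $P$ and $Q_n$ has AUC exactly $a$, and these mixtures are $z'$-close. A valid set excludes $a$ with probability at most $\alpha$ under the mixture. Apply (14) and let $z'\downarrow y^{3/2}$ to get the first bound. Fubini's theorem and Fatou's lemma give the bound on expected length.

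The mixtures do not depend on the schedules. Along a subsequence on which their weights converge, the log likelihood ratio has the same normal limit for almost every sequence of schedules. It therefore has that limit unconditionally, and the same argument applies to procedures that are valid on average.

*Attainment.* Condition on a sequence of pilot outcomes in $\Omega_n$, and fix $y_0>0$. By (15), $\tilde\Delta^-(z)/\bar\omega_n\to z^{2/3}$ for each $z$, and $\tilde\Delta^-$ is nondecreasing. So, for large $n$ and all $y\ge y_0$, we have $a<\check A$ and $\tilde\Delta^-(z^-(a))\le(1-\eta)(\check A-a)$.

Since $\epsilon_n=o(\eta)$ and $|\check A-A(P)|+R=o(\eta\bar\omega_n)$, we also have
$$(1+\epsilon_n)(1-\eta)(\check A-a)+2R<A(P)-a.$$
Therefore (16), used at $z^-(a)$, shows that
$$a\in\mathcal C_n\quad\Longrightarrow\quad qW-Z>z^-(a).\tag{17}$$

Fix $y$. Then $z^-(a)\to z:=y^{3/2}$. Pass to a subsequence on which $\mathrm{Var}\,Z\to\varsigma^2\le1$ and $\sigma/\bar\omega_n\to\sigma_*<\infty$. Apply (13) to $\tilde g$ and to the law $Q_n$ of Lemma 3(d) at any level $z'>0$. As $\int(\tilde g-g)\,d(P-Q_n)=o(\bar\omega_n)$, we obtain
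$$z'^{\,2/3}\le z^{2/3}+(z'\varsigma-z)\sigma_*.$$
Taking $z'=2z$ shows that $\sigma_*>0$. Taking $z'=z$ then shows that $\varsigma=1$. Thus $Z\to N(0,1)$, and (17) gives $\limsup P(a\in\mathcal C_n)\le\Phi(z_{1-\alpha}-y^{3/2})$. The lower bound applies to $\mathcal C_n$ by Theorem 1, so the first limit follows.

For $z\ge1$, (3) gives $\tilde\Delta^-(z)\le z\tilde\Delta^-(1)$. Hence $z^-(a)\ge y/2$ for large $n$ and all $4\le y\le1/\bar\omega_n$. Since $E(qW-Z)^2\le C$, (17) bounds the conditional probability of $a\in\mathcal C_n$ by $C/y^2$. The complement of $\Omega_n$ contributes $O(n^{-2})$ to the expected length. Dominated convergence gives the second limit. $\square$

### Proof of the Corollary

The target is linear, so Lemma 1(a) and (12) hold with no error. The proof of Lemma 3 under C4 uses only that $g$ is bounded and that $E|w(X)|>0$. All the arguments therefore apply to $g=\pm D$. The formula follows from (8) and (9). $\square$

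### Proof of Lemma 1

(a) Put $e=(\log n/N)^{1/2}$ and $K(m)=Q(D=1,M\le m)$. We use the Dvoretzky–Kiefer–Wolfowitz inequality: an empirical distribution function from $N$ draws has uniform error above $e$ with probability at most $2\exp(-2Ne^2)$ (Massart, 1990).

By this and Hoeffding's inequality, two things hold outside an event of probability $3/n^2$. The empirical version of $K$, based on the latent pairs $(D_i,M_i)$ in $\mathcal L$, is uniformly within $e$ of $K$. Also $\pi_Q\le\bar D_{\mathcal R}+e$, where bars denote averages. It follows that
$$\tilde\pi\le\bar D_{\mathcal L}\le\pi_Q+e\le\pi^++2e,$$
so $|\tilde\pi-\pi_Q|\le\rho$. Since $2\kappa_Q(m)=\pi_Q-K(m)-K(m-)$,
$$\|\tilde\kappa-\kappa_Q\|_\infty\le\tfrac32e+\tfrac12(\bar D_{\mathcal L}-\tilde\pi)\le\rho.$$

Condition on $\mathcal G_1$ and apply Hoeffding's inequality twice in $\mathcal G_2$. Outside a further event of probability $4/n^2$,
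$$\Big|\int(\kappa_Q-\tilde\kappa)\,d(\tilde H-H_Q)\Big|\le2\rho e\le\rho^2,\qquad\Big|\int\kappa_Q\,d(\tilde H-H_Q)\Big|\le e.$$
Thus $|\tilde\theta-\theta_Q|\le2\rho$. As $|b_Q|\le\frac12$, the first line of (11) gives $|b_Q-\tilde b|\le5\rho/(2\tilde p)$. The second bounds the error by $\rho^2(\frac32\tilde p+\frac52)/\tilde p^2\le R$.

(b) By C2, for large $n$ we have $N=\lceil n^{0.6}\rceil$, and all assessments used from $\mathcal G_1$ lie within $n^{-0.3}$ of their targets. Hoeffding's inequality gives $\rho=O(n^{-0.3}\log^{1/2}n)$ with probability $1-O(n^{-2})$. Part (a), together with the Dvoretzky–Kiefer–Wolfowitz inequality for $\tilde H$, gives the claims about $R$ and $\tilde g$.

In the same way, all rectangle probabilities are estimated within $O(n^{-0.3}\log n)$. Each true probability is at least $cG^{-k-1}\ge cn^{-0.1}$. On a piece times a cube, the density of $P$ varies by a factor $1+O(G^{-\vartheta})$. On a gap times a cube, the same is true of the sub-density of $X$. This proves (10).

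Under C4, condition on $\mathcal G_1$ and $\mathcal G_2$. Replace $D$ by $1(T\le u)$ in $\tilde g$ and take the mean under $P$. The result equals $\int\tilde g\,dP$ at $u=t$ and has a uniformly Hölder derivative in $u$. The interpolation defining $\check A$ is a convex combination that reproduces linear functions, so its bias is $O(s_n^{1+\vartheta})$. Each window contains at least $c\eta ns_n$ members of $\mathcal G_3$. By Hoeffding's inequality, the random error is $O[\{\log n/(\eta ns_n)\}^{1/2}]=O(n^{-1/3}\log^{-2}n)$ with probability $1-O(n^{-2})$. $\square$

### Proof of Lemma 2

Let $Z=\sum(\xi_i-E\xi_i)$ and $W=\max(1,\sum\xi_i^2)$. Since $\exp(y-y^2)\le1+y$ for $|y|\le\frac12$, we have $E\exp(\lambda Z-\lambda^2\sum\xi_i^2)\le1$ for $0<\lambda\le1/(2\eta)$. Markov's inequality proves the claim for $q_1$.

For finite $q_2$, put $e=\eta^{1/4}$, $z'=z_{1-\alpha_n+3e^2}>0$, $V=\max(1,\sum E\xi_i^2)$ and $\varsigma^2=\mathrm{Var}\,Z$. By Chebyshev's inequality, $\Pr\{W<(1-e)V\}\le\eta^2/e^2\le e^2$. Outside that event,
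$$q_2W\ge(z'+e)V\ge z'\varsigma+e.$$
If $\varsigma\le e^2$, then $\Pr(Z>e)\le e^2\le\alpha_n-e^2$. If $\varsigma>e^2$, we use the Berry–Esseen inequality for independent summands, whose constant is below $1$ (Shevtsova, 2010). It gives
$$\Pr(Z>z'\varsigma)\le\alpha_n-3e^2+2\eta/\varsigma\le\alpha_n-e^2.$$
In both cases the total is at most $\alpha_n$. $\square$

### Proof of Lemma 3

We first fix notation and state three auxiliary lemmas, which are proved afterwards.

Under C2–C3, put $\ell_n=1$ and $\mathcal G=\mathcal G_0$. Under C4, put $\ell_n=n^{-1/3}\log^3n$, and let $\mathcal G$ contain the members of $\mathcal G_0$ with $V_i-U_i\ge\ell_n$. In both cases $n'=|\mathcal G|\sim n$, and every cell $I$ of a member of $\mathcal G$ has conditional probability $F(I|x)\ge c\ell_n$.

Let $\mathcal D_x$ be the convex set of differences $d=F'-F(\cdot|x)$, where $F'$ is any distribution function on $(0,\infty]$. For $I=(u,v]$ write $d(I)=d(v)-d(u)$. Define
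$$\chi^2_{i,x}(d)=\sum_{\text{cells }I\text{ of }i}\frac{d(I)^2}{F(I|x)},\qquad \mathcal E_x(d)=\sum_{i\in\mathcal G}\chi^2_{i,x}(d),$$
$$\delta_n=\sup\{|d(t)|:\ x\in[0,1]^k,\ d\in\mathcal D_x,\ \mathcal E_x(d)\le1\}.$$
The choice $d=n^{-1/2}F(1-F)$ shows that $\delta_n\ge cn^{-1/2}$. Scaling and the Cauchy–Schwarz inequality give
$$|d(t)|\le\delta_n\max\{1,\mathcal E_x(d)^{1/2}\},\qquad d(u)^2\le\chi^2_{i,x}(d)\ \text{ for each assessment }u\text{ of }i.\tag{18}$$

*Clipping* replaces $d(u)$ by the median of $0$, $d(u)$ and $d(t)$. The result belongs to $\mathcal D_x$, because the median of $F$, $F+d$ and $F+d(t)$ is nondecreasing and lies between $F$ and $F+d$. Clipping preserves $d(t)$ and increases no $|d(I)|$.

**Lemma 4.** *Let $\mu_1,\mu_2$ be finite measures on the assessment times, with $\mu_1(I)\le\epsilon\mu_2(I)+\Lambda$ for every interval $I$. If $d\in\mathcal D_x$ and $|d|\le\delta$, then $\int d(u)^2\mu_1(du)\le\epsilon\int d(u)^2\mu_2(du)+2\delta\Lambda$.*

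**Lemma 5.** *Suppose that $\delta_n=o(\eta\ell_n)$, and fix $z>0$.*

(a) *For large $n$, $\Delta_P(\varphi,z)\le C\|\varphi\|_\infty\delta_n$ for all bounded functions $\varphi$ of $(D,X)$.*

(b) *For each fixed $K\ge1$ there are $d_x\in\mathcal D_x$ and a function $\nu$ with $E\nu(X)=0$ such that, uniformly in $x$,*
$$\|d_x\|_\infty+|\nu(x)|/n'=O(\delta_n),\qquad \mathcal E_x(d_x)=O(1),\qquad E\,\mathcal E_X(d_X)+E\nu(X)^2/n'\le z^2.$$
*Let $Q_n$ give $X$ the density $1-\nu/n'$ relative to $P$, and give $T$ the conditional distribution function $F(\cdot|x)+d_x$. Then*
$$\Delta_P(g,z)\le\int g\,d(P-Q_n)+\frac{z^2\delta_n}K+O(\delta_n^2),\tag{19}$$
$$\int g\,d(P-Q_n)\le E|w(X)d_X(t)|+O(\delta_n^2+n^{-1/2}).\tag{20}$$

Under C4, let $r_n=n^{-1/3}$ in case (a) and $r_n=(n\log n)^{-1/3}$ in case (b). Then $r_n\asymp\bar\omega_n$ and $nJ_n(x)r_n^3\asymp1$. For small $y$, define
$$d_{x,y}(u)=\mathrm{sgn}(y)\big\{|y|-|F(u|x)-F(t|x)|\big\}_+\,1\{y(u-t)\ge0\}.$$
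For $y>0$, this perturbation moves mass $y$ from the right of $t$ to $t$. For $y<0$, it removes mass $|y|$ from the left of $t$, which we place at $t+n^{-3}$. Almost surely, for large $n$, no assessment lies in $(t,t+n^{-3}]$, so the formula holds at all assessment times. By monotonicity of $F+d$, every $d\in\mathcal D_x$ with $d(t)=y$ satisfies $|d|\ge|d_{x,y}|$ at these times.

**Lemma 6.** *Under C1 and C4, the following hold for each fixed $K$, uniformly in $x$.*

(a) *Uniformly in $|y|\le Kr_n$, both $\sum_{i=1}^n\chi^2_{i,x}(d_{x,y})$ and $\mathcal E_x(d_{x,y})$ equal*
$$\frac{nJ_n(x)|y|^3}{3f(t|x)}+o(1).$$
*Patients with $V_i-U_i<\ell_n$ contribute $o(1)$ to the first sum.*

(b) *Uniformly over $d\in\mathcal D_x$ with $\|d\|_\infty\le Kr_n$,*
$$\mathcal E_x(d)\ge\frac{nJ_n(x)|d(t)|^3}{3f(t|x)}-o(1).$$

We now prove Lemma 3.

*The case C2–C3.* On each side of $t$, at least $n^{0.6}$ members of $\mathcal G$ have an assessment within $n^{-0.3}$. On one of the two sides, monotonicity gives $|d(u)|\ge|d(t)|-Cn^{-0.3}$ at all these times. By (18), $\delta_n\le Cn^{-0.3}$, so Lemma 5 applies.

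We next show that $\Delta_P(g,z)\ge c\delta_n$. Choose $x_0$ and $d\in\mathcal D_{x_0}$ with $\mathcal E_{x_0}(d)\le1$ and $|d(t)|\ge\delta_n/2$. By C1, $F(I|x)\ge c_0F(I|x_0)$ for all $x$ and all intervals with end points in $[\tau_1,\tau_2]\cup\{0,\infty\}$. Hence, for a small constant $c_1$ and every $x$, some member of $\mathcal D_x$ agrees with $c_1d$ at $t$ and at all assessment times, and has $\mathcal E_x\le z^2$.

The variable $h(M)$ is uniform on $[-\frac12,\frac12]$, and $|b(1-2\pi)|<\frac12$. So $w(X)$ takes each sign with positive probability. Apply the perturbation on the set $\{x:w(x)d(t)<0\}$. The resulting law has $\int g\,d(P-Q)\ge c\delta_n$, and (13) proves the claim.

Now take $Q_n$ from Lemma 5(b). All cells have probability at least $c$, so $\max_i|e_i|=O(\delta_n)$. Moreover,
$$Ee_i^2=E(\nu/n')^2+E\{(1-\nu/n')^2\chi^2_{i,X}(d_X)\}.$$
It remains to control the pilot patients. Let $\mu_1$ and $\mu_2$ count the assessments of the pilot groups and of the main group. By C3, each patient has a bounded number of assessments. Chernoff's bound over the $O(n^2)$ distinct intervals therefore gives $\mu_1(I)\le C\{\eta\mu_2(I)+\log n\}$ for all $I$. By Lemma 4 and (18),
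$$\sum_{i\notin\mathcal G}\chi^2_{i,x}(d_x)\le C\int d_x(u)^2\mu_1(du)\le C\{\eta\,\mathcal E_x(d_x)+\delta_n\log n\}=o(1).$$
So $Q_n$ is $z$-close, and $\|Q_n-P\|=O(\delta_n)$.

Let $K\to\infty$ slowly enough that $Q_n$ remains $z$-close and the terms $O(\delta_n^2)$, including $\|Q_n-P\|^2$, remain $o(\delta_n)$. Then (19) and mixing give
$$\{1-o(1)\}\Delta_P(g,z)\le\int g\,d(P-Q_n)\le\{1+o(1)\}\omega_n(z).$$
Together with $\omega_n(z)\le\Delta_P(g,z)$ and Lemma 5(a), this proves (a)–(c).

*The case C4.* Suppose that $\mathcal E_x(d)\le1$ and $|d(t)|>Kr_n$. Scaling and clipping produce a $d$ with $\|d\|_\infty=|d(t)|=Kr_n$ and $\mathcal E_x(d)\le1$. For large $K$, this contradicts Lemma 6(b). Thus $\delta_n\le Cr_n=o(\eta\ell_n)$, and Lemma 5 applies.

For the $d_x$ of Lemma 5(b), Hölder's inequality and Lemma 6(b) give
$$E|w(X)d_X(t)|\le B_n^{2/3}\Big[E\frac{J_n(X)|d_X(t)|^3}{f(t|X)}\Big]^{1/3}\le\{z^{2/3}+o(1)\}\bar\omega_n.$$
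Since $K$ is arbitrary, (19) and (20) yield $\Delta_P(g,z)\le\{z^{2/3}+o(1)\}\bar\omega_n$.

For the reverse bound, let $Q_n$ keep the law of $X$ and perturb $F(\cdot|x)$ by $d_{x,y(x)}$, where
$$y(x)=-\mathrm{sgn}\{w(x)\}\Big(\frac{3z^2}{nB_n}\Big)^{1/3}\Big\{\frac{|w(x)|f(t|x)}{J_n(x)}\Big\}^{1/2}=O(r_n).$$
This law does not depend on the schedules. It has $\|Q_n-P\|=O(r_n)$ and $\int g\,d(P-Q_n)=z^{2/3}\bar\omega_n$. By Lemma 6(a), $\sum Ee_i^2\to z^2$. Patients with $V_i-U_i\ge\ell_n$ have $|e_i|\le Cr_n/\ell_n\to0$, and the others contribute $o(1)$ to the sum. So $Q_n$ is $z$-close.

Mixing gives $\omega_n(z)\ge\{z^{2/3}-o(1)\}\bar\omega_n$. With $\omega_n(z)\le\Delta_P(g,z)$ and Lemma 5(a), this proves (a)–(d). $\square$

### Proof of Lemma 4

For $y>0$, the assessment times at which $|d|>y$ form some number $m(y)$ of consecutive runs. The function $|d|$ vanishes at $0$ and $\infty$ and has total variation at most $2$. Hence $\int_0^\infty m(y)\,dy\le1$. By assumption,
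$$\mu_1(|d|>y)\le\epsilon\mu_2(|d|>y)+\Lambda m(y).$$
Multiply by $2y$ and integrate over $(0,\delta)$. $\square$

### Proof of Lemma 5

Let $\varphi$ be either $g$ or a function of $(D,X)$ bounded by $1$. In this proof $w$ denotes the coefficient of $D$ in $\varphi$, and $\mu(x)=E(\varphi\mid X=x)-E\varphi$. Let $0<\lambda\le K/\delta_n$. Constants may depend on $K$.

*The least favorable perturbation.* Let $d_x$ minimize
$$\lambda w(x)d(t)+\tfrac12\mathcal E_x(d)$$
over $\mathcal D_x$, with $d_x=0$ if $w(x)=0$. This is a problem on the simplex of probability vectors for the partition generated by $t$ and the assessment times of $\mathcal G$. Within each interval of that partition, we distribute mass in proportion to $F(\cdot|x)$.

By strict convexity, the values of $d_x$ at these assessment times are unique, and hence so is $w(x)d_x(t)$. By compactness and uniqueness, these values and $\lambda w(x)d_x(t)$ are continuous functions of $(x,\lambda w(x))$. In particular $d_x$ is measurable in $x$. Clipping and uniqueness show that $\|d_x\|_\infty=|d_x(t)|$.

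For $i\in\mathcal G$ and $T$ in the cell $I$ of patient $i$, put $a_i(T,x)=d_x(I)/F(I|x)$. Then $E(a_i\mid X)=0$ and $\sum_{\mathcal G}E(a_i^2\mid X=x)=\mathcal E_x(d_x)$. Put
$$\zeta(x)=-\lambda w(x)d_x(t)-\mathcal E_x(d_x).$$
The derivative of the objective at $d_x$ in the direction of $0$ is nonnegative, so $\zeta\ge0$. The derivative in the direction of the point mass at any $T$ is also nonnegative, which reads
$$\lambda w(x)\{D-F(t|x)\}+\sum_{\mathcal G}a_i(T,x)+\zeta(x)\ge0\qquad\text{for all }(T,x).\tag{21}$$

From $\zeta\ge0$ and (18), we get $\mathcal E_x(d_x)\le C\lambda\delta_n\max\{1,\mathcal E_x(d_x)^{1/2}\}$. Consequently $\mathcal E_x(d_x)\le C$, and
$$\|d_x\|_\infty\le C\delta_n,\qquad \mathcal E_x(d_x)+\zeta(x)\le C\lambda\delta_n.$$

*A solution of (2).* Put $\nu=\lambda\mu-\zeta+E\zeta$, and define
$$\psi_0=E\varphi-\frac{E\zeta}\lambda,\qquad \psi_i=\frac{\nu/n'-a_i}\lambda\ \ (i\in\mathcal G),\qquad\psi_i=0\ \ (i\in\mathcal G_0\setminus\mathcal G).$$
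Inequality (21) says exactly that $\psi_0+\sum\psi_i\le\varphi$. The bias is $E\zeta/\lambda$, and
$$\sum_iE\psi_i^2=\frac{S(\lambda)}{\lambda^2},\qquad\text{where }S(\lambda)=E\,\mathcal E_X(d_X)+\frac{E\nu^2}{n'}.$$
We have $|\nu|\le C\lambda$ and $1/n'\le C\delta_n^2$. Therefore
$$|\nu|/n'\le C\delta_n,\qquad S(\lambda)\le C\lambda\delta_n,\qquad\lambda|\psi_i|\le C\delta_n/\ell_n=o(\eta).$$

(a) Take $\lambda=1/\delta_n$ and $\sigma=C\delta_n$ with $C$ large. Then (2) holds, and the objective is $O(\delta_n)$. Positive homogeneity of $\Delta_P(\cdot,z)$ finishes this part.

(b) Take $\varphi=g$. The function $S$ is continuous and tends to $0$ as $\lambda\to0$. Let $\lambda$ be the smallest solution of $S(\lambda)=z^2$ in $(0,K/\delta_n]$, or $K/\delta_n$ if there is none. In either case $S(\lambda)\le z^2$ and $\lambda\delta_n\ge c$. The choice $\sigma=z/\lambda$ satisfies (2), so
$$\Delta_P(g,z)\le\frac{E\zeta+z^2}\lambda\le\frac{E\zeta+S(\lambda)}\lambda+\frac{z^2\delta_n}K.$$

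On the other hand,
$$\int g\,d(P-Q_n)=\frac{E(\mu\nu)}{n'}-E\Big\{\Big(1-\frac\nu{n'}\Big)w(X)d_X(t)\Big\}.$$
This gives (20), since $E\nu^2\le z^2n'$. Substituting $\lambda\mu=\nu+\zeta-E\zeta$ and $-\lambda w(x)d_x(t)=\zeta(x)+\mathcal E_x(d_x)$, we also get
$$\lambda\int g\,d(P-Q_n)=E\zeta+S(\lambda)-\frac{E\{\nu\,\mathcal E_X(d_X)\}}{n'}=E\zeta+S(\lambda)+O(\delta_n).$$
As $1/\lambda=O(\delta_n)$, this proves (19). $\square$

### Proof of Lemma 6

(a) All the functions $d_{x,y}$ vanish outside $\mathcal W=[t-Cr_n,t+Cr_n]$. Call a patient *long* if $V_i-U_i\ge\ell_n$, and *short* otherwise.

A long patient has at most one assessment $u_i$ in $\mathcal W$. That patient contributes $\iota_i(x)d_{x,y}(u_i)^2$, where $\iota_i(x)$ is the sum of the reciprocal probabilities of the two cells adjacent to $u_i$. Averaged over the schedules, the total for long patients is
$$n\int d_{x,y}(u)^2J_n(u,x)\,du.$$
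Here $J_n(u,x)$ is the right side of (7) with $t$ replaced by $u$, and with the other assessment restricted to distance at least $\ell_n$ from $u$.

We claim that $J_n(u,x)/J_n(x)\to1$ uniformly in $u\in\mathcal W$ and $x$. In case C4(a), this follows from continuity in $L_1$. In case C4(b), the two bounded terms and all distances above a fixed $\epsilon$ contribute $O(1)$. At a distance $s\in[\ell_n,\epsilon]$, the remaining integrand equals $\gamma_0/\{f(t|x)s\}$ up to a factor that is arbitrarily close to $1$ for small $\epsilon$ and large $n$. Each side of $u$ therefore contributes $\{1+o(1)\}\gamma_0\log(1/\ell_n)/f(t|x)$. Since $\log(1/\ell_n)\sim\frac13\log n$, this gives (8).

Also $\int d_{x,y}(u)^2du=\{1+o(1)\}|y|^3/\{3f(t|x)\}$, so the mean has the stated form. Restricting to $\mathcal G$ multiplies it by $1-\eta$.

The summands are nonnegative, have bounded total mean, and are at most $Cr_n^2/\ell_n\le n^{-1/3}$. By Bernstein's inequality, a deviation larger than $n^{-1/10}$ has probability at most $2\exp(-cn^{2/15})$. The sums are Hölder in $(x,y)$ with a constant polynomial in $n$. A net of polynomial size therefore gives uniformity.

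Short patients occur, for large $n$, only in case C4(b), and they contribute only if they have an assessment in $\mathcal W$. If $t\notin[U_i,V_i]$, the middle cell has $|d_{x,y}(I)|\le\min\{F(I|x),Kr_n\}$. The contribution is then at most $Cr_n^2/\max(V_i-U_i,r_n)$. If $t\in[U_i,V_i]$, it is at most $Cr_n^2/(V_i-U_i)$. These bounds do not depend on $(x,y)$. Since $\gamma$ is bounded, their sum has mean
$$O[nr_n^3\{1+\log(\ell_n/r_n)\}]=O(\log\log n/\log n).$$

The event that $t\in[U_i,V_i]$ and $V_i-U_i<i^{-0.6}$ has probability $O(i^{-1.2})$. Almost surely, for large $n$, no patient $i\le n$ therefore has $t\in[U_i,V_i]$ and $V_i-U_i<n^{-0.6}$. The remaining bounds are at most $Cn^{-1/15}$ each. Bernstein's inequality and the Borel–Cantelli lemma show that their sum tends to zero.

(b) Consider the members of $\mathcal G$ with an assessment $u_i\in\mathcal W$, and let $u_i'$ be the other assessment. The inequality $(s-s')^2\ge(1-\eta)s^2-s'^2/\eta$, applied to the middle cell, gives
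$$\mathcal E_x(d)\ge(1-\eta)\sum_i\iota_i(x)d(u_i)^2-\frac C{\eta\ell_n}\sum_id(u_i')^2.\tag{22}$$
The first sum is at least $\mathcal E_x(d_{x,d(t)})$, which was evaluated in (a).

For the second sum, let $\mu_1$ count the points $u_i'$, and let $\mu_2$ count all assessments of $\mathcal G$. Discarding short patients lowers the density of assessments by $O(\ell_n)$. Chernoff's bound, applied to intervals with end points on a grid of mesh $1/n$, therefore gives, for all intervals $I$,
$$\mu_1(I)\le C(nr_n|I\cap\mathcal S|+\log n),\qquad\mu_2(I)\ge cn|I\cap\mathcal S|-C\log n.$$
Hence $\mu_1(I)\le C\{r_n\mu_2(I)+\log n\}$. By Lemma 4 and (18),
$$\sum_id(u_i')^2\le Cr_n\{\mathcal E_x(d)+\log n\}.$$
Since $r_n/(\eta\ell_n)\le\log^{-2}n$, the last term of (22) is $o(1)\{\mathcal E_x(d)+1\}$. Finally, $nJ_n(x)|d(t)|^3$ is bounded, so rearranging (22) proves the claim. $\square$
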